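# Dynamic sampling without double sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Linial, Mansour and Rivest proved that every uniformly decomposable concept class is pac-learnable by dynamic sampling, with polynomial resources when consistent concepts can be found in polynomial time. Their proof rests on the sample bound for classes of finite Vapnik-Chervonenkis dimension, which is proved by double sampling. We give a short self-contained proof of their theorem, for the same algorithm and with the same constants. The main step is an inequality about a single sample. If, with probability $q$, some concept with error rate at least $\epsilon$ is consistent with $m$ examples, then on average the class has at least $q(1+\epsilon)^m$ distinct *error patterns* on those examples. This follows from independence and the binomial theorem. No second sample, random permutation or tail estimate is needed.

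## 1 Introduction

### 1.1 The learning model

A *concept* is a subset of an instance space $X$. A learner for a class $\mathcal C$ of concepts receives points $x_1,x_2,\ldots$, drawn independently from an unknown distribution $P$. Each point is labeled by its membership in an unknown target $T\in\mathcal C$. The *error rate* of a concept $C$ is $P(C\oplus T)$, where $\oplus$ denotes symmetric difference. A concept is *consistent* with some examples if it labels all of them as $T$ does.

The learner *pac-learns* $\mathcal C$ if, for all $P$ and $T$ and all inputs $\epsilon,\delta\in(0,1)$, it outputs a concept with error rate at most $\epsilon$ with probability at least $1-\delta$. Under *dynamic sampling*, it may look at its examples before deciding whether to draw more. We call a concept *bad* if its error rate is at least $\epsilon$, and we write $[m]=\{1,\ldots,m\}$.

**Definition 1.1** *A family of sets* shatters *a set $J$ if every subset of $J$ is the intersection of $J$ with a member of the family. Its* VC dimension *is the supremum of the sizes of the finite sets it shatters.*

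As in [12], concepts and the events defined from them are taken to be measurable. Some convention of this kind is necessary [2, 3].

### 1.2 Previous proofs

The main theorem of Linial, Mansour and Rivest [12, Theorem 2.2] concerns countable unions of classes of finite VC dimension. Related results were obtained independently by Benedek and Itai [1], Blumer et al. [2], and Haussler et al. [7]. The proof in [12] adds up failure probabilities over the subclasses, as does the textbook treatment by structural risk minimization [15, Chapter 7]. The difficulty lies in the bound that these proofs quote for a single subclass: with high probability, no bad concept is consistent with the sample.

The standard proof of that bound is the double sampling argument of Vapnik and Chervonenkis [17], in the form given by Haussler and Welzl [9] and Blumer et al. [2]. For dimension $d$ and sample size $m$, it has five steps.

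1. Draw a second sample of size $m$.
2. Use a binomial tail estimate to show that a bad concept is likely to make at least $\epsilon m/2$ errors on it.
3. Shuffle the two samples, and bound the probability that some concept has that many errors, all in the second half.
4. Bound the number of labelings of the $2m$ points by the Sauer-Shelah lemma [14, 16], and estimate the resulting sum by $(2em/d)^d$.
5. Solve an inequality involving both $m$ and $\log m$.

There are other routes. Csikós and Mustafa [5] prove stronger approximation bounds for finite set systems, starting from Chernoff's inequality. The one-inclusion method [8] avoids double sampling, but it analyzes a special predictor rather than an arbitrary consistent concept.

### 1.3 Our contribution

We replace steps 1–3 by Lemma 2.1, whose proof is one conditioning followed by the binomial theorem. For step 4 we run the usual Sauer-Shelah induction directly on the familiar weighted form of its bound. The resulting exponent is linear in $m$, so step 5 disappears. We prove both lemmas in full and use no outside result.

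Choosing a bad concept from part of the data and testing it on the rest is an idea from double sampling. Sums over subsets of a sample appear in the compression bound of Littlestone and Warmuth [13] and in the method of Clarkson and Shor [4]. The closest argument we know is that of Hanneke and Kontorovich [6, Section 4] for support vector machines. They adjoin $\ell$ extra points, ask that all of them be misclassified, and express the $\ell$-th moment of the error through a count of $\ell$-subsets. They then choose $\ell$ and apply Markov's inequality.

Our step is to let *every* subset of the original sample serve as the misclassified set. Then no points are adjoined, there is no $\ell$ to choose, and the sum has a closed form. We have not found the resulting inequality in the literature. Lemma 2.2 is classical, and the algorithm and the summation over its stages are from [12].

## 2 The idea of counting error patterns

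Fix $P$, $T$ and $\epsilon$. The *error pattern* of a concept $C$ on the points $x_1,\ldots,x_m$ is the set of indices
$$\{\,i\in[m] : x_i\in C\oplus T\,\}.$$
For a class $\mathcal F$, let $N$ be the number of distinct error patterns of its concepts on $m$ random examples. Let $q$ be the probability that some bad concept in $\mathcal F$ is consistent with all $m$ examples. We bound $q$ by estimating $N$ from both sides.

### 2.1 A lower bound on the number of patterns

**Lemma 2.1** *For every class $\mathcal F$,*
$$\mathbf E[N]\ \ge\ q\,(1+\epsilon)^m .$$

**Proof:** Fix $I\subseteq[m]$, and first reveal the points $x_i$ with $i\notin I$. With probability at least $q$, some bad $C\in\mathcal F$ is consistent with them, since omitting examples only makes consistency easier. When this happens, fix such a $C$. The points indexed by $I$ are independent of those revealed, so they all fall in $C\oplus T$ with conditional probability at least $\epsilon^{|I|}$. In that case the error pattern of $C$ is exactly $I$. Hence
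$$\mathbf E[N]=\sum_{I\subseteq[m]}\Pr[\,I\text{ is an error pattern}\,]\ \ge\ \sum_{I\subseteq[m]}q\,\epsilon^{|I|}=q\,(1+\epsilon)^m. \qquad\square$$

(The choice of $C$ need not be measurable. Once the revealed points are fixed, the section of the event "$I$ is an error pattern" contains the product set $(C\oplus T)^I$, and Fubini's theorem is applied to that event.)

### 2.2 An upper bound on the number of patterns

**Lemma 2.2** [Sauer [14], Shelah [16]; weighted form] *Let $0<t\le1$, and let $d\ge-1$ be an integer. If a family $\mathcal H$ of subsets of $[m]$ shatters no set of size $d+1$, then*
$$|\mathcal H|\le t^{-d}(1+t)^m .$$

**Proof:** We use induction on $m$, for all $d$ at once. If $d=-1$, then $\mathcal H$ does not shatter the empty set, so $\mathcal H$ is empty. If $d\ge0$ and $m=0$, then $|\mathcal H|\le1\le t^{-d}$.

Otherwise, let $\mathcal H'$ consist of those $I\subseteq[m-1]$ for which at least one of $I$ and $I\cup\{m\}$ is in $\mathcal H$, and let $\mathcal H''$ consist of those for which both are. If $\mathcal H'$ shatters $J$, then so does $\mathcal H$. If $\mathcal H''$ shatters $J$, then $\mathcal H$ shatters $J\cup\{m\}$. The induction hypothesis therefore applies to $\mathcal H'$ with $d$ and to $\mathcal H''$ with $d-1$, giving
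$$|\mathcal H|=|\mathcal H'|+|\mathcal H''|\le\bigl(t^{-d}+t^{-d+1}\bigr)(1+t)^{m-1}=t^{-d}(1+t)^m. \qquad\square$$

Suppose now that $\mathcal F$ has VC dimension at most $d$. If its error patterns shatter a set $J\subseteq[m]$, then $\mathcal F$ labels the points $(x_j)_{j\in J}$ in all $2^{|J|}$ ways. These points are then distinct and shattered by $\mathcal F$, so $|J|\le d$. Thus Lemma 2.2 bounds $N$ on every sample. Combining this with Lemma 2.1, we obtain
$$q\,(1+\epsilon)^m\ \le\ t^{-d}(1+t)^m\qquad\text{for all }0<t\le1. \tag{1}$$

### 2.3 Learning a decomposable class

**Definition 2.1** [12] *A class $\mathcal C$ is* uniformly decomposable *if the following two conditions hold.*

1. *$\mathcal C=\mathcal C_1\cup\mathcal C_2\cup\cdots$, with $\mathcal C_d$ of VC dimension at most $d$.*
2. *Some algorithm $A$, given $d$ and a sample, finds a consistent member of $\mathcal C_d$ or correctly reports that there is none.*

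*The class is* polynomially uniformly decomposable *if $A$ takes time polynomial in $d$ and the sample size. The* size *of $T\in\mathcal C$ is the least $d$ with $T\in\mathcal C_d$.*

The subclasses need not be nested or countable. The learner of [12] uses the sample sizes
$$m_d=\left\lceil\max\left(\frac4\epsilon\ln\frac{8d^2}{\delta},\ \frac{8d}\epsilon\ln\frac{13}\epsilon\right)\right\rceil. \tag{2}$$

**Algorithm "Uniformly-Decomposable-Learner":** For $d=1,2,\ldots$, perform the following stage.

1. Extend the current sample to $m_d$ examples.
2. Run $A$ on $d$ and this sample. If it returns a concept, output that concept and halt.

**Theorem 2.1** [Linial, Mansour and Rivest [12]] *This algorithm pac-learns every uniformly decomposable class. On a target of size $n$ it always halts, after at most $n$ stages and at most*
$$m_n=O\!\left(\frac n\epsilon\ln\frac{13}\epsilon+\frac1\epsilon\ln\frac1\delta\right)$$
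*examples. If the class is polynomially uniformly decomposable, its running time is polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$.*

**Proof:** The target lies in $\mathcal C_n$ and is consistent with every sample, so the algorithm halts by stage $n$. It makes at most $n$ calls to $A$, each with index at most $n$ and at most $m_n$ examples. This gives the bounds on time and sample size.

Let $q_d$ be the probability that some bad concept in $\mathcal C_d$ is consistent with the first $m_d$ terms of the infinite sequence of examples, whether or not the algorithm reaches stage $d$. Apply (1) with $t=\epsilon/13$, using $1+t\le e^t$ and $1+\epsilon\ge e^{\epsilon/2}$. By (2),
$$q_d\ \le\ \exp\left(d\ln\frac{13}\epsilon+\frac{\epsilon m_d}{13}-\frac{\epsilon m_d}2\right)\ \le\ \exp\left(\Bigl(\frac18+\frac1{13}-\frac12\Bigr)\epsilon m_d\right)\ \le\ e^{-\epsilon m_d/4}\ \le\ \frac\delta{8d^2}.$$
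A concept output at stage $d$ lies in $\mathcal C_d$ and is consistent with the first $m_d$ examples. The output is therefore bad with probability at most $\sum_{d\ge1}\delta/(8d^2)<\delta$. $\square$

The error bound is unaffected if stage $d$ uses more than $m_d$ examples, as [12] permits, since the output is still consistent with the first $m_d$.

### 2.4 The number of examples

The value $t=\epsilon/13$ was chosen only to match (2). Other choices show that the simpler argument also gives a sharper bound for a single class.

**Corollary 2.1** *Let $\mathcal F$ have VC dimension at most $d$, and let $0<\eta<1$. Then $q\le\delta$ whenever*
$$m\ \ge\ \frac{1+\epsilon}{(1-\eta)\,\epsilon}\left(d\ln\frac1{\eta\epsilon}+\ln\frac1\delta\right).$$

**Proof:** Take $t=\eta\epsilon$ in (1), and use
$$\frac{1+t}{1+\epsilon}=1-\frac{(1-\eta)\epsilon}{1+\epsilon}\le\exp\left(-\frac{(1-\eta)\epsilon}{1+\epsilon}\right). \qquad\square$$

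Fix $d\ge1$ and $\delta$, let $\epsilon\to0$, and take $\eta=1/\ln(1/\epsilon)$. The corollary shows that $(1+o(1))\frac d\epsilon\ln\frac1\epsilon$ examples suffice. This recovers the upper bound of Komlós, Pach and Woeginger [11], which refines the textbook double sampling bound (see [10]) by using samples of unequal sizes.

## 3 Conclusions

The dynamic sampling theorem follows from two estimates of the expected number of error patterns on one sample. Independence makes this number at least $q(1+\epsilon)^m$, and the VC dimension makes it at most $t^{-d}(1+t)^m$. The first estimate relies on the fact that a consistent concept stays consistent when examples are omitted. We leave open whether an equally short count handles approximating from examples [12, Section 3], where there may be no consistent concept.
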